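# A Relative Implicitly Normalized Forecaster with Sharp Constant for Adversarial Utility-based Dueling Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider adversarial utility-based dueling bandits with $K$ arms and horizon $T$, where the learner observes only the difference between the rewards of the two arms it plays. The minimax regret is known to be of order $\sqrt{KT}$. We give an efficient algorithm, the *Relative Implicitly Normalized Forecaster* (RINF), whose regret is at most $(1+o(1))\sqrt{KT}$ as $K$ and $T/K$ grow. A matching lower bound shows that the constant $1$ is exact for the pseudo-regret against adaptive environments. Against oblivious environments we prove that it is optimal within a factor of two. For the classical adversarial bandit, the same algorithm improves the best known bound from $\sqrt{2KT}$ to $\sqrt{(K-1)T}$, and this constant is also exact against adaptive environments.

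## 1. Introduction

In the *dueling bandit problem* (Yue and Joachims, 2009), a learner repeatedly chooses two of $K$ arms and is told how they compare. In the utility-based version, each arm has a hidden reward in every round. The learner earns the mean reward of its pair and tries to do as well as the best single arm. The model suits tasks such as the online evaluation of search engines, where users reveal preferences more reliably than scores.

Gajane, Urvoy and Clérot (2015) studied this problem without any stochastic assumption. They proved that their algorithm REX3 has regret $\mathcal O(\sqrt{KT\ln K})$ and that every algorithm has regret $\Omega(\sqrt{KT})$. Zimmert and Seldin (2021) later removed the logarithm. This settled the order of the regret, but not its asymptotic value. In particular, it left open whether comparisons are more costly to learn from than rewards.

### Main contribution

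We determine the leading constant of the minimax pseudo-regret against adaptive environments. The table gives the coefficient of $\sqrt{KT}$ as $K\to\infty$ and $T/K\to\infty$. The feedback models are defined in Section 2.2, and the first is the one analyzed by Gajane et al.

| Feedback | Best earlier upper bound known to us | Our upper bound | Our lower bound (adaptive) |
|---|---|---|---|
| Difference of two rewards | $2\sqrt2$ | $1$ | $1$ |
| Binary outcome of a duel | $2\sqrt2$ | $\sqrt2$ | $\sqrt2$ |
| Classical bandit | $\sqrt2$ | $1$ | $1$ |

Thus, to leading order, observing differences costs nothing compared with observing rewards. Forcing every duel to have a winner costs a factor $\sqrt2$.

Our upper bounds hold in particular in the oblivious setting of Gajane et al. There we prove a lower bound with constant $1/2$, so the oblivious constant lies in $[1/2,1]$. We do not determine it. We also remove the factor $\ln K$ from the gain-dependent form of the REX3 bound.

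### Outline

Section 2 reviews earlier results and fixes notation. Section 3 describes RINF. Section 4.1 states the upper bounds and Section 4.2 the lower bounds. Section 5 concludes. The proofs are in the appendices and use no earlier regret bound.

## 2. Previous Work and Notations

### 2.1 Implicitly normalized forecasters

For the classical adversarial multi-armed bandit (MAB), Auer et al. (2002) proved an upper bound of order $\sqrt{KT\ln K}$ and a lower bound of order $\sqrt{KT}$. The version of the lower bound in Cesa-Bianchi and Lugosi (2006) has a constant of about $0.14$.

Audibert and Bubeck (2009) removed the logarithm with the *Implicitly Normalized Forecaster* (INF). One form of it is mirror descent with the Tsallis entropy $\sum_i\sqrt{p_i}$, which has regret at most $\sqrt{8KT}$ (see Bubeck and Cesa-Bianchi, 2012). Lattimore and Szepesvári (2019) obtained $\sqrt{2KT}$ non-constructively, by following the Tsallis entropy of a posterior distribution. Zimmert and Lattimore (2019) reached $\sqrt{2KT}+48K$ efficiently, by shifting the loss estimates.

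Logarithm-free MAB bounds are also known in terms of the best arm's gain (Audibert and Bubeck, 2010) and of its loss (Zhang, 2026). Time-dependent potentials have been used to sharpen constants in prediction with expert advice (Kobzar, Kohn and Wang, 2020) and in the symmetric two-armed Bernoulli bandit (Kobzar and Kohn, 2022). Our potentials are in the same spirit.

### 2.2 Adversarial dueling bandits

Let $K\ge2$, and let the horizon $T\ge1$ be known. In round $t$ the environment chooses $\mathbf x(t)\in[0,1]^K$ while the learner chooses arms $a_t,b_t$, possibly equal. The learner then observes $y_t\in[-1,1]$. We omit time indices within a round and write $[\![\cdot]\!]$ for an indicator. There are three feedback models.

- **Difference:** $y=x_a-x_b$. This is our default.
- **Binary:** $y\in\{-1,1\}$ is random with mean $x_a-x_b$. This is the linear link of Ailon, Karnin and Joachims (2014).
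- **Classical:** the learner must take $b=a$ and observes $y=2x_a-1$. This is the usual MAB.

An *oblivious* environment is a sequence of reward vectors fixed in advance. An *adaptive* environment may choose $\mathbf x(t)$ at random, depending on the earlier pairs and feedback. Define
$$
\mathbb G_{max}=\max_j\mathbb E\sum_{t=1}^Tx_j(t),\qquad 
\mathbb G_{alg}=\sum_{t=1}^T\frac{x_{a_t}(t)+x_{b_t}(t)}2,\qquad 
R_T=\mathbb G_{max}-\mathbb E\,\mathbb G_{alg}.
$$
For adaptive environments $R_T$ is the standard pseudo-regret. For oblivious ones it is the expected regret. The main theorem of Gajane et al. states that, for $\gamma\in(0,\frac12)$, REX3 satisfies
$$
R_T\le \frac{K\ln K}{\gamma}+\gamma\big(e\,\mathbb E\mathbb G_{alg}-(4-e)\,\mathbb E\mathbb G_{unif}\big),
$$
where $\mathbb G_{unif}$ is the gain of uniform play. They tune $\gamma$ through the simplified bound
$$
R_T\le \frac{K\ln K}{\gamma}+\gamma\big(e\,\mathbb G_{max}-(4-e)\,\mathbb G_{min}\big),\tag{1}
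$$
where $\mathbb G_{min}$ is the gain of the worst arm.

The SPARRING reduction of Ailon et al. runs two MAB algorithms on the rewards $(1\pm y)/2$, and its regret is at most the sum of theirs. Zimmert and Seldin (2021) used it to obtain $\mathcal O(\sqrt{KT})$. Combined with the analysis of Zimmert and Lattimore, it gives $2\sqrt{2KT}+\mathcal O(K)$. This is the best constant we know how to derive from the literature.

Saha and Gaillard (2022) treat general preference matrices, with a bound that reads $8\sqrt{KT}+2$ in our units. Saha, Koren and Mansour (2021) study the Borda regret, a different objective with rate $T^{2/3}$.

## 3. Relative Implicitly Normalized Forecaster

Algorithm 1 maintains positive weights with $\sum_iw_i^2=1$. It relies on a *pairing rule*. Given a distribution $\mathbf p$, this rule draws the two arms and a vector $\mathbf u\in\mathbb R^K$ that distributes the credit for the outcome. Each rule comes with a variance parameter $\beta$.

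> **Algorithm 1: RINF**
>
> **Parameters:** a pairing rule with parameter $\beta$, and scales $s_1,\dots,s_{T+1}>0$ with $s_t^2>\beta$ for $t\le T$.
>
> **Initialization:** $w_i(1)=1/\sqrt K$ for all $i$.
>
> **For** $t=1,\dots,T$:
> 1. Set $p_i=w_i(t)^2$.
> 2. Draw $(a,b,\mathbf u)$ by the pairing rule, play $(a,b)$ and observe $y$.
> 3. Set $d_i=\Big(\sqrt{(s_t^2-\beta)p_i+u_i^2}-u_iy\Big)\big/p_i$.
> 4. Set $w_i(t+1)=s_{t+1}/(d_i+\lambda)$, where $\lambda>-\min_id_i$ is the unique value for which $\sum_iw_i(t+1)^2=1$.

Step 4 is the normalization of INF. The scale $s_t$ acts as an inverse learning rate. We let it *decrease*, roughly as the square root of the remaining time. This decrease pays for the variance of the estimates and saves a factor $\sqrt2$ over the usual fixed-rate analysis.

In step 3, the term $u_i^2$ under the root keeps $d_i$ positive however small $p_i$ is. It plays the role of the shift of Zimmert and Lattimore, and no forced exploration is needed.

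For step 2 we use three rules.

**Independent pairing** ($\beta=\frac12$). Draw $a$ and $b$ independently from $\mathbf p$, and set $u_i=\frac12([\![a=i]\!]-[\![b=i]\!])$. Then $u_iy/p_i$ is the estimator of REX3.

**Single draw** ($\beta=\frac14$, for classical feedback). Draw $a=b$ from $\mathbf p$, and set $u_i=\frac12[\![a=i]\!]$.

**Ranked pairing** ($\beta=2c^2$, with $c$ defined below). With $0/1$ rewards, at least half of the ordered pairs from any set of arms are ties, and ties add no noise. Independent pairing may fail to exploit this, since a light arm usually meets a heavy one and may never tie with it. We therefore match arms of similar weight, and occasionally compare whole groups. Let
$$
\ell=\lceil K^{1/4}\rceil,\qquad n=\ell^2,\qquad \varepsilon=\frac1{\ell+1},\qquad c=\frac{\ell+1}{2\ell}\in\Big(\frac12,\frac34\Big].
$$
Sort the arms by decreasing $p_i$ and cut the list into consecutive *blocks* of $n$ arms. Fewer than $n$ arms are left over at the end. For a block $B$, put $q_B=\min_{i\in B}p_i$, and put $q_i=q_B$ for $i\in B$. For leftover arms put $q_i=0$.

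A *ticket* is a set of arms with a mass and a stake. Tickets are grouped into *leagues*: one for each block, and one open league.

| League | Ticket | Mass | Stake |
|---|---|---|---|
| block $B$ | $\{i\}$, for each $i\in B$ | $(1-\varepsilon)q_B$ | $c$ |
| open | $B$, for each block | $\varepsilon nq_B$ | $c/\ell$ |
| open | $\{i\}$, for each arm | $p_i-q_i$ | $1/2$ |

The masses sum to one. Draw a ticket $A$ according to mass. Then draw $A'$ from the same league, with replacement and proportionally to mass. Choose $a\in A$ and $b\in A'$ uniformly and independently, and set
$$
u_i=\mathrm{stake}(A)\,[\![i\in A]\!]-\mathrm{stake}(A')\,[\![i\in A']\!].
$$
A round of RINF requires at most one sort and the solution of one monotone scalar equation.

## 4. Analysis

### 4.1 Upper bounds for RINF

Each pairing rule estimates the rewards up to a shift common to all arms.

**Lemma 1.** *Fix $\mathbf p$ and $\mathbf x$. Under each of the three rules, $a$ and $b$ both have law $\mathbf p$, and there is $\nu\in[0,1]$ such that for every $i$,*
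$$
\mathbb E[u_iy]=p_i(x_i-\nu),\qquad \mathbb E[u_i^2]\le\beta p_i .
$$

The proof is in Appendix A.1.

**Theorem 1.** *For all $K\ge2$ and $T\ge1$, the following hold against every oblivious or adaptive environment.*

*(i) Take $s_t^2=\beta\big(T+1-t+\frac T{K-1}\big)$. With independent pairing, under difference or binary feedback,*
$$R_T\le\sqrt{2(K-1)T}.$$
*With the single draw, under classical feedback,*
$$R_T\le\sqrt{(K-1)T}.$$

*(ii) Take $s_t^2=c^2(T+K+3-t)$. With ranked pairing, under difference feedback,*
$$
R_T\le\sqrt{KT}+9\lceil K^{1/4}\rceil\sqrt T+K\ln\Big(1+\frac TK\Big)+3K .
$$

The proof is in Appendix A. Part (i) improves the SPARRING bound by more than a factor of two for every $K$ and $T$. Part (ii) has the optimal leading constant. Its lower-order terms are not optimized, and it improves on (i) only for very large $K$.

Bound (1) is also useful when the gains are small, and a variant of RINF covers this regime. Given $\gamma>0$, let $\eta=\gamma/(4\sqrt K)$. Use independent pairing and the constant scale $s=(1+\gamma/4)^2/(4\eta)$, and replace steps 1 and 3 by
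$$
p_i=\frac{(w_i+\eta)^2}{\sum_k(w_k+\eta)^2},\qquad d_i=\frac s{w_i}-\frac{u_iy}{p_i}.\tag{2}
$$
Zhang (2026) corrects the sampling distribution in a similar way, with the opposite sign, for small losses in the MAB.

**Theorem 2.** *Under difference feedback, for every $\gamma>0$ and every environment, variant (2) satisfies*
$$
R_T\le\frac{2K}\gamma+\gamma\,\mathbb G_{max}.
$$
*In particular, if a positive bound $G\ge\mathbb G_{max}$ is known, then $\gamma=\sqrt{2K/G}$ gives $R_T\le2\sqrt{2KG}$.*

The proof is in Appendix B. Since $\mathbb G_{min}\le\mathbb G_{max}$ and $2e-4>1$, this improves both terms of (1) as soon as $K\ge8$.

### 4.2 Lower bounds for dueling bandits algorithms

Let $\kappa=1$ for difference and classical feedback, and $\kappa=\sqrt2$ for binary feedback.

**Theorem 3.** *In each feedback model, for all $K\ge2$, $T\ge1$ and every algorithm, there is an adaptive environment with rewards in $\{0,1\}$ such that*
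$$
R_T\ge\kappa\Big(\sqrt{KT}-13K^{1/6}\sqrt T-5K\ln\Big(1+\frac TK\Big)-2K\Big).
$$

The proof is in Appendix C. As in Auer et al. (2002), the environment hides one good arm. Here it also tracks the learner's posterior, and it sets the gaps so that the information in any duel is paid for by the reward lost in playing it. The potential is the posterior Tsallis entropy, which Lattimore and Szepesvári (2019) used for their upper bound.

All error terms in Theorems 1 and 3 are $o(\sqrt{KT})$ when $K$ and $T/K$ grow. This gives the exact constant.

**Corollary 1.** *In each feedback model, as $K\to\infty$ and $T/K\to\infty$,*
$$
\inf_{\text{algorithms}}\ \sup_{\text{adaptive environments}}R_T=(\kappa+o(1))\sqrt{KT}.
$$

The construction uses adaptivity in an essential way. For fixed reward sequences we prove the following in Appendix D.

**Theorem 4.** *Under difference feedback, as $K\to\infty$ and $T/K\to\infty$,*
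$$
\inf_{\text{algorithms}}\ \sup_{\text{oblivious environments}}R_T\ge\Big(\frac12-o(1)\Big)\sqrt{KT}.
$$

## 5. Conclusion

RINF has regret at most $(1+o(1))\sqrt{KT}$ for adversarial utility-based dueling bandits, and no algorithm has a smaller leading constant against adaptive environments. Two devices give this constant: a scale that shrinks with the remaining time, and a pairing rule that makes ties frequent. The exact constant for oblivious environments remains open, as do the constants for a fixed number of arms and for an unknown horizon.

## A. Proof of Theorem 1

Fix an arm $j$ and define
$$
\Phi_t=s_t\Big(\frac1{w_j(t)}+\sum_iw_i(t)\Big).
$$
Then $\Phi_1=2s_1\sqrt K$. Since $1/w+w\ge2$, we also have $\Phi_{T+1}\ge2s_{T+1}$.

**One round.** Condition on the past and on $\mathbf x(t)$. Write
$$
s=s_t,\quad s'=s_{t+1},\quad \sigma=\sqrt{s^2-\beta},\quad H=\sum_iw_i\le\sqrt K,\quad \bar x=\sum_ip_ix_i .
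$$
By Lemma 1, $\bar x$ is the learner's expected gain in this round.

The function $F(z)=z+s'^2\sum_i(d_i+z)^{-1}$ is convex on the interval $z>-\min_id_i$, which contains $0$. Step 4 says that $F'(\lambda)=0$. Hence
$$
\Phi_{t+1}=d_j+F(\lambda)\le d_j+F(0)=d_j+s'^2\sum_i\frac1{d_i}.\tag{3}
$$

Put $k_i=u_i/(\sigma w_i)$ and $\rho_i=\sqrt{1+k_i^2}$. Step 3 then reads
$$d_i=\frac\sigma{w_i}(\rho_i-k_iy).$$
Lemma 1 and Jensen's inequality give
$$
\mathbb E\rho_i\le\sqrt{1+\frac\beta{\sigma^2}}=\frac s\sigma,\qquad 
\mathbb Ed_j\le\frac s{w_j}-(x_j-\nu),\qquad 
\sigma\sum_iw_i\,\mathbb E[k_iy]=\bar x-\nu.\tag{4}
$$
Combining (3) and (4),
$$
x_j-\bar x\le\Phi_t-\mathbb E\Phi_{t+1}+\Delta_t,\qquad\text{where}\quad 
\Delta_t=s'^2\,\mathbb E\sum_i\frac1{d_i}-sH-(\bar x-\nu).\tag{5}
$$
It remains to bound $\Delta_t$.

**Part (i).** Here $s'=\sigma$. Since $\rho_i^2-k_i^2y^2\ge1$, we have $1/(\rho_i-k_iy)\le\rho_i+k_iy$. By (4),
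$$
\sigma^2\,\mathbb E\sum_i\frac1{d_i}\le\sigma\sum_iw_i\,\mathbb E[\rho_i+k_iy]\le sH+\bar x-\nu .
$$
So $\Delta_t\le0$. Take expectations in (5), sum over $t$ and maximize over $j$:
$$
R_T\le2s_1\sqrt K-2s_{T+1}=2(K-1)\sqrt{\frac{\beta T}{K-1}}=2\sqrt{\beta(K-1)T}.
$$
The two claims are the cases $\beta=\frac12$ and $\beta=\frac14$.

**Part (ii).** We need a sharper inequality that accounts for ties. For real $k$, $\rho=\sqrt{1+k^2}$ and $|y|\le1$,
$$
\frac1{\rho-ky}\le\rho+ky-(1-|y|)\frac{k^2}\rho .
$$
Indeed, equality holds at $y\in\{-1,0,1\}$, the left side is convex in $y$, and the right side is affine on $[-1,0]$ and on $[0,1]$. Moreover,
$$
\rho-1-\frac{k^2}{2\rho}=\frac{k^4}{2\rho(\rho+1)^2}\le\frac{|k|^3}8 .
$$
Therefore
$$
\frac1{\rho-ky}\le1+ky+\frac{k^2}\rho\Big(|y|-\frac12\Big)+\frac{|k|^3}8.\tag{6}
$$
Appendix A.2 shows that ranked pairing controls the third term:
$$
\sigma^2\,\mathbb E\sum_i\frac{w_ik_i^2}{\rho_i}\Big(|y|-\frac12\Big)
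=\mathbb E\sum_i\frac{u_i^2\,\big(|y|-\frac12\big)}{\sqrt{p_i+u_i^2/\sigma^2}}\le\frac{3\ell}2.\tag{7}
$$
For the last term, $|u_i|\le c$ and $\mathbb Eu_i^2\le2c^2p_i$ give $w_i\,\mathbb E|k_i|^3\le2c^3/\sigma^3$. So (4), (6) and (7) yield
$$
\sigma^2\,\mathbb E\sum_i\frac1{d_i}\le\sigma H+(\bar x-\nu)+\frac{3\ell}{2\sigma}+\frac{c^3K}{4\sigma^2}.\tag{8}
$$

Let $m=T+K+1-t$, so that $m\ge K+1\ge3$. Then
$$\sigma^2=c^2m,\qquad s'^2=c^2(m+1),\qquad s^2=c^2(m+2),$$
and
$$
\Big(1+\frac1m\Big)\sigma-s=c\Big(\sqrt{m+2+\tfrac1m}-\sqrt{m+2}\Big)\le\frac c{2m^{3/2}}.
$$
Multiply (8) by $s'^2/\sigma^2=1+\frac1m\le\frac43$. Using $H\le\sqrt m$, $\bar x-\nu\le1$, $\frac12\le c\le\frac34$ and $K\ge2$, we get
$$
\Delta_t\le\frac c{2m}+\frac1m+\frac{2\ell}{c\sqrt m}+\frac{cK}{3m}\le\frac{4\ell}{\sqrt m}+\frac Km .
$$
As $t$ runs from $1$ to $T$, $m$ takes the values $K+1,\dots,K+T$, so
$$
\sum_t\frac1{\sqrt m}\le2\sqrt T,\qquad\sum_t\frac1m\le\ln\Big(1+\frac TK\Big).\tag{9}
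$$
Summing (5) gives $R_T\le\Phi_1+8\ell\sqrt T+K\ln(1+T/K)$. Finally, since $\sqrt K\le\ell^2$,
$$
\Phi_1=\Big(1+\frac1\ell\Big)\sqrt{K(T+K+2)}\le\Big(1+\frac1\ell\Big)\big(\sqrt{KT}+K+1\big)\le\sqrt{KT}+\ell\sqrt T+3K.\qquad\blacksquare
$$

### A.1 Proof of Lemma 1

For independent pairing, $\mathbb E[u_iy]=p_i(x_i-\bar x)$ and $\mathbb Eu_i^2=p_i(1-p_i)/2$. The first identity is Lemma 1 of Gajane et al. It uses only $\mathbb E[y\mid a,b]=x_a-x_b$, so it also holds for binary feedback.

For the single draw, $\mathbb E[u_iy]=p_i(x_i-\frac12)$ and $\mathbb Eu_i^2=p_i/4$.

For ranked pairing, $(A,a)$ and $(A',b)$ are exchangeable, and
$$\mathbb P(a=i)=(1-\varepsilon)q_i+\varepsilon q_i+(p_i-q_i)=p_i .$$
Let $\nu$ be the mean of $x_b$ given that the open league is drawn, and let $x_B$ be the average reward in block $B$. By exchangeability,
$$\mathbb E[u_iy]=2\,\mathbb E\big[\mathrm{stake}(A)\,[\![i\in A]\!]\,y\big].$$
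Note that $2(1-\varepsilon)c=1$ and $2\varepsilon nc/\ell=1$. For $i\in B$, the three tickets containing $i$ therefore contribute
$$
q_i(x_i-x_B)+q_i(x_B-\nu)+(p_i-q_i)(x_i-\nu)=p_i(x_i-\nu).
$$
For a leftover arm, $q_i=0$ and only the last term is present.

Finally, $u_i$ is a difference of two nonnegative terms, so $u_i^2$ is at most the sum of their squares. Hence
$$
\mathbb Eu_i^2\le\underbrace{2(1-\varepsilon)c^2q_i}_{\text{block league}}+\underbrace{2\varepsilon c^2q_i+\tfrac12(p_i-q_i)}_{\text{open league}}\le2c^2p_i.\tag{10}
$$
This proves the lemma. $\blacksquare$

### A.2 Proof of eq. (7)

The equality in (7) follows from the definitions of $k_i$ and $\rho_i$. We prove the inequality.

Number the arms so that $w_1\ge\dots\ge w_K$, and set $w_i=0$ for $i>K$. Let $v_i=\sqrt{q_i}$. Then $w_{i+n}\le v_i\le w_i$ for every arm, so
$$
D:=\sum_{i=1}^K(w_i-v_i)\le\sum_{i=1}^K(w_i-w_{i+n})=\sum_{i=1}^nw_i\le\sqrt n=\ell .
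$$
We split the expectation according to the league drawn.

*Open league.* Use $|y|-\frac12\le\frac12$, the open-league part of (10), and $p_i-q_i\le2w_i(w_i-v_i)$. The contribution is at most
$$
\sum_i\frac{\varepsilon c^2q_i+(p_i-q_i)/4}{w_i}\le\varepsilon c^2H+\frac D2 .
$$

*League of block $B$.* Put $v=\sqrt{q_B}$, $h(w)=(w^2+c^2/\sigma^2)^{-1/2}$ and $g_{ik}=|x_i-x_k|-\frac12$. Each ordered pair $(i,k)\in B^2$ is drawn in this league with probability $(1-\varepsilon)v^2/n$. If $i=k$ then $\mathbf u=0$. Otherwise $u_i=-u_k=c$ and the other coordinates vanish. Since $2(1-\varepsilon)c=1$, the contribution equals
$$
\frac{cv^2}n\sum_{i\ne k}h(w_i)\,g_{ik}.
$$
The convex function $\sum_{i,k\in B}|x_i-x_k|$ is maximized at a vertex of the cube, where it is at most $n^2/2$. Thus $\sum_{i\ne k}g_{ik}\le n/2$. We also have
$$|g_{ik}|\le\tfrac12,\qquad h(v)\le\frac1v,\qquad 0\le h(v)-h(w_i)\le\frac{w_i-v}{v^2},$$
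where the last bound follows from $|h'(w)|\le w^{-2}$. Writing $h(w_i)=h(v)-(h(v)-h(w_i))$, we bound the contribution by
$$
\frac c2\Big(v+\sum_{i\in B}(w_i-v)\Big).
$$

*Total.* The values of $v$ over all blocks sum to at most $H/n$. Also $\varepsilon c^2+\frac c{2n}=\frac{c^2}\ell$ and $H\le\ell^2$. The sum of all contributions is therefore at most
$$
\frac{c^2}\ell H+\frac{1+c}2D\le\Big(c^2+\frac{1+c}2\Big)\ell\le\frac{23}{16}\,\ell\le\frac{3\ell}{2}.\qquad\blacksquare
$$

## B. Proof of Theorem 2

Keep the notation $\Phi_t$, $H$ and $\bar x$ of Appendix A. Let $Z=(1+\gamma/4)^2$. Since $H\le\sqrt K$, we have $\sum_k(w_k+\eta)^2\le Z$. As $s=Z/(4\eta)$,
$$
2sp_i\ge\frac{(w_i+\eta)^2}{2\eta}>w_i+\frac{w_i^2}{2\eta}.\tag{11}
$$
Write $d_i=(s/w_i)(1-\xi_i)$ with $\xi_i=w_iu_iy/(sp_i)$. By (11), $|\xi_i|\le w_i/(2sp_i)<1$. So $d_i>0$ and (3) applies.

By Lemma 1 with $\nu=\bar x$, we have $\mathbb Ed_j=s/w_j-(x_j-\bar x)$. Furthermore,
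$$
\mathbb E[u_i^2y^2]=\frac{p_i}2\sum_kp_k(x_i-x_k)^2\le\frac{p_i}2(x_i+\bar x).
$$
The identity $\frac1{1-\xi}=1+\xi+\frac{\xi^2}{1-\xi}$ and (11) now give
$$
\begin{aligned}
\mathbb E\frac{s^2}{d_i}&\le sw_i+w_i^2(x_i-\bar x)+\frac{w_i^3(x_i+\bar x)}{2sp_i-w_i}\\
&\le sw_i+w_i^2(x_i-\bar x)+2\eta w_i(x_i+\bar x).
\end{aligned}
$$
Sum over $i$, using $w_i^2+2\eta w_i\le Zp_i$ and $2\eta H\le\gamma/2$. With $\alpha=Z-1+\gamma/2=\gamma+\gamma^2/16$, inequality (3) becomes
$$
\mathbb E\Phi_{t+1}\le\Phi_t-(x_j-\bar x)+\alpha\bar x .
$$
Since $\Phi_1=2KZ/\gamma$ and $\Phi_{T+1}\ge0$, summing over $t$ gives
$$R_T\le \frac{2KZ}\gamma+\alpha\,(\mathbb G_{max}-R_T).$$
The claim follows from $Z\le1+\alpha$ and $\alpha\le\gamma(1+\alpha)$. $\blacksquare$

## C. Proof of Theorem 3

**The environment.** Draw a hidden arm $I$ uniformly. In this appendix, $\mathbf p=\mathbf p(t)$ is the posterior law of $I$ given the earlier pairs and feedback, and $H=H_t=\sum_i\sqrt{p_i}$.

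Let $m=T+K+1-t$ and $\delta=K^{-1/3}$. Call arm $i$ *light* if $p_i\le\delta$, and put
$$
z_i=\frac{\sqrt{mp_i}}\kappa,\qquad\theta_i=\frac{[\![i\text{ is light}]\!]}{6+z_i}.
$$
Given $I$ and the past, the rewards are independent Bernoulli variables. Arm $I$ has mean $(1+\theta_I)/2$, and every other arm $i$ has mean $(1-\theta_i)/2$.

The vector $\mathbf p(t)$ is computed recursively from the pairs and feedback by Bayes' rule. Each value of $I$ therefore defines a legitimate adaptive environment. It suffices to bound from below the regret against arm $I$, averaged over $I$. The learner's randomness is independent of $I$, so conditioning on it does not change the posterior.

For every arm,
$$
\theta_i\le\frac16,\qquad\sqrt{p_i}\,\theta_i\le\frac\kappa{\sqrt m},\qquad z_i\theta_i^2=\theta_i-6\theta_i^2.\tag{12}
$$
Now condition on the observed past and on the pair $(a,b)$. Let $\zeta=\theta_a+\theta_b\le\frac13$.

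**Regret of one round.** The expected regret against $I$ is
$$
r_t=\frac12\sum_ip_i\theta_i+\frac\zeta4-\frac{p_a\theta_a+p_b\theta_b}2 .
$$
For a light arm,
$$p_i\theta_i=\frac{\kappa^2}m\cdot\frac{z_i^2}{6+z_i}\ge\frac{\kappa^2}m(z_i-6).$$
The other arms contribute at most $\delta^{-1/2}=K^{1/6}$ to $H$. By (12), the term subtracted in $r_t$ is at most $\kappa/\sqrt m$. Hence
$$
r_t\ge\frac{\kappa H}{2\sqrt m}+\frac\zeta4-\frac{3\kappa K^{1/6}}{2\sqrt m}-\frac{3\kappa^2K}m.\tag{13}
$$

**Information gained in one round.** Appendix C.1 shows that
$$
\kappa\sqrt m\,\big(H_t-\mathbb EH_{t+1}\big)\le\frac\zeta4+\frac{5\kappa K^{1/6}}{\sqrt m}.\tag{14}
$$
The learner's choice enters (13) and (14) only through the common term $\zeta/4$.

**Summation.** Let $V_t=\kappa\sqrt{T+K+2-t}\;H_t$. Since $\sqrt{m+1}-\sqrt m\le1/(2\sqrt m)$, inequalities (13) and (14) give
$$
r_t\ge V_t-\mathbb EV_{t+1}-\frac{13\kappa K^{1/6}}{2\sqrt m}-\frac{3\kappa^2K}m .
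$$
We have $V_1\ge\kappa\sqrt{KT}$ and $V_{T+1}\le\kappa\sqrt{K(K+1)}\le2\kappa K$. Take expectations and sum over $t$. The theorem follows from (9) and $3\kappa\le5$. $\blacksquare$

### C.1 Proof of eq. (14)

If $a=b$ under difference or binary feedback, the posterior does not change and (14) is trivial. We exclude this case.

Let $Q_i$ be the law of $y$ given $I=i$. Let $Q_0$ be its law when every arm $k$ has mean $(1-\theta_k)/2$. Put $f_i=Q_i-Q_0$ and $N_i=[\![a=i]\!]+[\![b=i]\!]$. Let $\mu$ be the law of $y$ when the rewards are independent fair coins, and write $\|f\|^2=\sum_yf(y)^2/\mu(y)$. We claim that
$$
Q_i\ge(1-\zeta)\mu,\qquad\|f_i\|^2\le\frac2{\kappa^2}\Big(1+\frac\zeta3\Big)N_i\theta_i^2.\tag{15}
$$
Clearly $f_i=0$ for unplayed arms. By symmetry, it suffices to check the second bound for $i=a$.

- *Difference feedback.* If the two arms have means $(1+\phi)/2$ and $(1+\chi)/2$, the probabilities of $y=1,0,-1$ are
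$$\frac{(1+\phi)(1-\chi)}4,\qquad\frac{1+\phi\chi}2,\qquad\frac{(1-\phi)(1+\chi)}4 .$$
Here $\mu=(\frac14,\frac12,\frac14)$, $|\phi|=\theta_a$ and $|\chi|=\theta_b$, which gives the first bound. Also $f_a=\theta_a\big(\frac{1+\theta_b}2,-\theta_b,-\frac{1-\theta_b}2\big)$. So $\|f_a\|^2=2\theta_a^2(1+2\theta_b^2)$, and $2\theta_b^2\le\zeta/3$.
- *Binary feedback.* Here $\mu=(\frac12,\frac12)$, $Q_i\ge(1-\zeta/2)\mu$ and $f_a(\pm1)=\pm\theta_a/2$. So $\|f_a\|^2=\theta_a^2$.
- *Classical feedback.* Here $\mu=(\frac12,\frac12)$, $Q_i\ge(1-\theta_a)\mu$ and $f_a(\pm1)=\pm\theta_a$. So $\|f_a\|^2=4\theta_a^2$, and $N_a=2$.

This proves (15). Let $\bar Q=\sum_ip_iQ_i$ and $\bar f=\sum_ip_if_i$. The next posterior is $p_iQ_i(y)/\bar Q(y)$, and $y$ has law $\bar Q$. Therefore
$$
H_t-\mathbb EH_{t+1}=\frac12\sum_i\sqrt{p_i}\sum_y\Big(\sqrt{Q_i(y)}-\sqrt{\bar Q(y)}\Big)^2\le\frac{\sum_i\sqrt{p_i}\,\|f_i-\bar f\|^2}{8(1-\zeta)} .
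$$

Put $g=\sum_i\sqrt{p_i}\,\|f_i\|$. By (12) and (15), $g^2\le8(1+\zeta/3)/m$. Only light arms have $f_i\ne0$, so $\|\bar f\|\le\sqrt\delta\,g$. Expanding the square,
$$
\sum_i\sqrt{p_i}\,\|f_i-\bar f\|^2\le\sum_i\sqrt{p_i}\,\|f_i\|^2+\big(2\sqrt\delta+\delta\sqrt K\big)g^2,
$$
and $2\sqrt\delta+\delta\sqrt K\le3K^{1/6}$.

Let $\Lambda=(1+\zeta/3)/(1-\zeta)$. Since $\zeta\le\frac13$, we have $\Lambda\le1+2\zeta\le\frac53$. The preceding bounds combine into
$$
\kappa\sqrt m\,\big(H_t-\mathbb EH_{t+1}\big)\le\frac\Lambda4\sum_iN_iz_i\theta_i^2+\frac{3\Lambda\kappa K^{1/6}}{\sqrt m}.
$$
By (12),
$$\sum_iN_iz_i\theta_i^2=\zeta-6(\theta_a^2+\theta_b^2)\le\zeta(1-3\zeta).$$
As $(1+2\zeta)(1-3\zeta)\le1$, inequality (14) follows. $\blacksquare$

## D. Proof of Theorem 4

We use the hidden-arm construction of Auer et al. (2002) with a gap that grows over time. The change of measure takes the form used by Garivier, Ménard and Stoltz (2019).

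Assume $K\ge4$ and let $\theta_t=\sqrt{K/(T+K+1-t)}$. Under $\mathbb P_0$, all rewards are independent fair coins. The law $\mathbb P_j$ is the same, except that $x_j(t)$ has mean $(1+\theta_t)/2$. Let $\mathbb P_j^t$ be the law of the learner's random seed and of $y_1,\dots,y_{t-1}$. These determine $(a_t,b_t)$.

A duel at time $\tau$ contributes $-\frac14\ln(1-\theta_\tau^2)$ to the divergence $\mathrm{KL}(\mathbb P_0^t\|\mathbb P_j^t)$ if exactly one of its arms is $j$. Otherwise it contributes nothing. Each duel involves at most two arms, and $-\ln(1-\theta_\tau^2)\le K/(T+1-\tau)$. By the chain rule,
$$
\frac1K\sum_j\mathrm{KL}(\mathbb P_0^t\,\|\,\mathbb P_j^t)\le\frac12\sum_{\tau<t}\frac1{T+1-\tau}\le L_t:=\frac12\ln\frac T{T+1-t}.
$$

Let $\pi_t=\frac1K\sum_j\mathbb P_j(j\notin\{a_t,b_t\})$. The same average under $\mathbb P_0$, denoted $\pi_t^0$, is at least $1-2/K$. Write $\mathrm{kl}$ and $\mathrm{ent}$ for the binary divergence and entropy. Data processing and convexity give
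$$
\pi_t^0\ln\frac1{\pi_t}-\mathrm{ent}(\pi_t^0)\le\mathrm{kl}(\pi_t^0,\pi_t)\le L_t,
\qquad\text{hence}\qquad
\ln\frac1{\pi_t}\le\frac{L_t+\mathrm{ent}(2/K)}{1-2/K}.
$$

Fix $\alpha\in(0,1)$. Uniformly over $t\le(1-\alpha)T$, the quantity $L_t$ is bounded and $K/(T+1-t)\to0$. For these rounds,
$$
\pi_t\ge(1-o(1))\sqrt{\frac{T+1-t}T},\qquad\theta_t=(1-o(1))\sqrt{\frac K{T+1-t}} .
$$
The expected regret against arm $j$ under $\mathbb P_j$, averaged over $j$, is therefore at least
$$
\sum_{t=1}^T\frac{\theta_t\pi_t}2\ge\frac{1-\alpha-o(1)}2\sqrt{KT}.
$$
The rewards are drawn independently of the learner, so some fixed reward sequence has regret at least this large. The $o(1)$ terms do not depend on the algorithm, and $\alpha$ is arbitrary. $\blacksquare$
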